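# On the structure of geodesically complete reflexive Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** A Hadamard space $X$ is called reflexive if every bounded sequence has a subsequence that converges weakly with respect to the dual space $X^*$. In this paper we determine which geodesically complete Hadamard spaces are reflexive. They are exactly those that embed, for every $\varepsilon>0$, with distortion at most $1+\varepsilon$ into an $\ell^2$-sum of finite-dimensional normed spaces. Equivalently, $X$ is a direct factor of its ultrapower, or $X^*$ satisfies on each ball an approximate Parseval identity with finite blocks. This is a nonlinear counterpart of a theorem of Kalton and Werner. As an application, closed convex hulls of compact sets are compact in every geodesically complete reflexive Hadamard space. Examples show that $\varepsilon$ cannot be taken to be $0$, that no fixed $\varepsilon>0$ suffices, and that geodesic completeness cannot be omitted.

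**Keywords** Hadamard space · Reflexivity · Weak convergence · Almost isometric embedding

**Mathematics Subject Classification (2020)** 53C23 · 46B85 · 46B10

## 1 Introduction

Many convergence proofs in Hilbert space extract a weakly convergent subsequence and then pass to the limit in an inner product. In Hadamard spaces these two steps belong to different notions of convergence. Bounded sequences have $\Delta$-convergent subsequences [11] (see [14] for the associated topologies), but the quasilinearization of Berg and Nikolaev [2] need not be continuous along them. Kakavandi and Amini [9] introduced a dual space $X^*$ and a notion of w-convergence for which this continuity holds. Kakavandi [8] gave a sufficient condition for bounded sequences to have w-convergent subsequences, and observed that they need not have any. Chaipunya and Kumam [4] called a Hadamard space *reflexive* when they always do. Eskandani and Raeisi [5] proved strong convergence of a viscosity algorithm for resolvents and quasi-nonexpansive mappings in reflexive Hadamard spaces, and in the same paper defined a norm on $X^\diamond=\operatorname{span}X^*$.

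It is natural to ask whether reflexivity in this sense has anything to do with reflexive Banach spaces, and which spaces it admits. The first guess, that it means reflexivity of the completion of $X^\diamond$, already fails for a locally finite tree (Example 5.1). Proper spaces and Hilbert spaces are reflexive, and so are $\ell^2$-products of proper Hadamard spaces. We have not found any description of the whole class in the literature.

In this paper we give one for geodesically complete spaces, with no assumption of separability or smoothness. We show that such a space $X$ is reflexive if and only if, for every ball $B$ and every $\varepsilon>0$, there are finite sets $E_j\subset X^*$ with

$$(1-\varepsilon)d(x,y)\le\Big(\sum_j\max_{x^*\in E_j}\langle x^*,\overrightarrow{xy}\rangle^2\Big)^{1/2}\le(1+\varepsilon)d(x,y),\qquad x,y\in B.\tag{1}$$

This holds if and only if the whole of $X$ embeds, with distortion arbitrarily close to $1$, into $\ell^2$-sums of finite-dimensional normed spaces (Theorem 3.6). For separable $X$ the single reflexive Banach space $(\bigoplus_n\ell_\infty^n)_{\ell^2}$ serves as the target. We deduce that closed convex hulls of compact subsets of a geodesically complete reflexive Hadamard space are compact. Gromov asked whether this holds in all Hadamard spaces (see [14, Problem 1.10]), and Goodwin [6] recently showed that it does not (see also [12]).

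Two earlier results are closest to ours. Kalton and Werner [10] considered separable Banach spaces not containing $\ell^1$. They proved that such a space embeds almost isometrically into $\ell^2$-sums of finite-dimensional spaces exactly when $\limsup\|x+x_n\|^2=\|x\|^2+\limsup\|x_n\|^2$ for all $x$ and all weakly null $(x_n)$. We borrow from the linear theory the idea of averaging over overlapping blocks, with Busemann functions taking the place of linear functionals. Lytchak and Nagano [13, Proposition 5.3] embedded small balls of locally compact, geodesically complete spaces with an upper curvature bound almost isometrically into $\ell_\infty^n$. Their use of convexity along extended geodesics underlies our Lemma 2.6. To pass from balls to the whole space we use gluing on a logarithmic scale, as in [15].

## 2 Preliminaries and lemmas

We refer to [1, 3] for the basic theory. Throughout, $X$ is a Hadamard space with base point $o$, and $B(R)$ is the closed ball of radius $R$ about $o$. We call $X$ *geodesically complete* if every nondegenerate geodesic segment lies on a geodesic line. A metric space is *proper* if its closed balls are compact.

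The *$\ell^2$-product* of a family of pointed metric spaces $(Z_j,o_j)$ consists of the points $(z_j)$ with $\sum d^2(z_j,o_j)<\infty$, and its metric is given by $d^2(z,z')=\sum d^2(z_j,z_j')$. For normed spaces this is the $\ell^2$-sum. A map $\Psi$ has *distortion at most $L$* if $\kappa d(x,y)\le d(\Psi x,\Psi y)\le L\kappa d(x,y)$ for some $\kappa>0$ and all $x,y$.

The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and satisfies

$$d^2(x,P_Cx)+d^2(P_Cx,y)\le d^2(x,y),\qquad y\in C.\tag{2}$$

The quasilinearization is

$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big[d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big].$$

The dual $X^*$ consists of the functionals $[t\overrightarrow{ab}]:\overrightarrow{xy}\mapsto t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$, where $t\in\mathbb R$. The norm of $x^\diamond\in X^\diamond$ defined in [5] equals the Lipschitz constant of $x\mapsto\langle x^\diamond,\overrightarrow{ox}\rangle$.

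**Definition 2.1** [4, 9] A sequence $(x_n)$ *w-converges* to $x$ if

$$2\langle\overrightarrow{xx_n},\overrightarrow{xy}\rangle=d^2(x_n,x)+d^2(x,y)-d^2(x_n,y)\to0\qquad\text{for all }y\in X.\tag{3}$$

The space $X$ is *reflexive* if every bounded sequence has a w-convergent subsequence.

If $x_n\in C$ w-converges to $x$, then (2) and (3) with $y=P_Cx$ give $x\in C$. Thus closed convex subsets of reflexive spaces are reflexive. Every bounded sequence has a $\Delta$-convergent subsequence [11]. By [8], a bounded sequence $\Delta$-converges to $x$ if and only if

$$\limsup_n\langle\overrightarrow{xx_n},\overrightarrow{xy}\rangle\le0\qquad\text{for all }y\in X.\tag{4}$$

Fix a nonprincipal ultrafilter $\omega$ on $\mathbb N$. The ultrapower $X^\omega$ consists of the classes $[x_n]$ of bounded sequences, with $d([x_n],[y_n])=\lim_\omega d(x_n,y_n)$. It is a Hadamard space containing $X$ as a closed convex subset, and it is geodesically complete if $X$ is.

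**Definition 2.2** A nonempty closed convex subset $A$ of a Hadamard space $Z$ is *orthogonal in $Z$* if

$$d^2(z,a)=d^2(z,P_Az)+d^2(P_Az,a)\qquad\text{for all }z\in Z,\ a\in A.$$

**Lemma 2.3** *Let $A$ be orthogonal in $Z$, and let $o\in A$.*

(i) *If $a,b\in A$ are distinct and $b\in[a,c]$, then $c\in A$.*

(ii) *If $Z$ is geodesically complete, then $A$ and $Y=P_A^{-1}(o)$ are geodesically complete Hadamard spaces. Moreover, there is an isometry of $Z$ onto $A\times Y$ taking $a\in A$ to $(a,o)$ and $y\in Y$ to $(o,y)$.*

*Proof* Write $P=P_A$.

(i) Let $l=d(a,b)$, $e=d(b,c)$ and $h=d(c,A)$. The triangle inequality for $a,b,Pc$ reads $\sqrt{(l+e)^2-h^2}\le l+\sqrt{e^2-h^2}$. Squaring gives $h=0$.

(ii) By (i), $A$ contains every line through two of its points. Let $c$ be a line in $A$, and let $b_\pm$ be the Busemann functions of its ends, normalized at $c(0)$. Orthogonality gives $b_\pm=b_\pm\circ P$. Hence $b_++b_-$ vanishes on $P^{-1}(c)$. At each point of this set, the rays to the two ends of $c$ therefore form a line parallel to $c$. The union of the lines parallel to $c$ is convex and splits as $M\times\mathbb R$, with $-b_+$ as the second coordinate [3, II.2.14].

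Put $Y_a=P^{-1}(a)$. Suppose that three distinct points lie on a geodesic, that two of them belong to $Y_a$, and that the third belongs to $Y_q$ with $q\ne a$. Take $c$ through $a$ and $q$. All three points lie in $M\times\mathbb R$, where $b_+$ is affine. So $b_+(q)=b_+(a)$, which is false. Thus every $Y_a$ is closed, convex and geodesically complete.

Now take $c$ with $c(0)=a$ and $c(l)=b$, and let $c_z$ be the parallel line with $c_z(0)=z\in Y_a$. The function $t\mapsto d(c_z(t),A)$ is convex and bounded, so it is constantly $d(z,a)=d(c_z(t),c(t))$. Hence $Pc_z(t)=c(t)$. Translation by $l$ in $M\times\mathbb R$ therefore gives an isometry $\tau_{ab}$ of $Y_a$ onto $Y_b$, with $\tau_{ab}a=b$ and

$$d^2(z,z')=d^2(a,b)+d^2(\tau_{ab}z,z'),\qquad z\in Y_a,\ z'\in Y_b.\tag{5}$$

Set $\tau_{aa}=\mathrm{id}$. By (5), $\tau_{ab}$ does not depend on $c$, and $\tau_{ba}=\tau_{ab}^{-1}$. The isometry $\tau_{bo}\tau_{ab}\tau_{oa}$ of $Y$ fixes $o$. Its displacement function is convex and bounded, so it vanishes on every line of $Y$ through $o$. Thus $\tau_{bo}\tau_{ab}=\tau_{ao}$, and (5) shows that $z\mapsto(Pz,\tau_{Pz,o}z)$ is the required isometry. ∎

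Let $\mathcal R(X)$ be the set of geodesic rays $v$ issuing from $o$ with constant speed $|v|\in[0,1]$. We write $0$ for the constant ray and $\alpha v$ for $t\mapsto v(\alpha t)$. For $T>0$ put

$$g_{v,T}(x)=\frac{d^2(x,v(T))-|v|^2T^2}{2T}=\frac{d^2(o,x)}{2T}-\frac1T\langle\overrightarrow{o\,v(T)},\overrightarrow{ox}\rangle,\qquad b_v=\lim_{T\to\infty}g_{v,T}.\tag{6}$$

For $|v|=1$ the function $b_v$ is the usual Busemann function, and $b_{\alpha v}=\alpha b_v$. Both $g_{v,T}$ and $b_v$ are convex and vanish at $o$, and $b_v$ is $|v|$-Lipschitz.

**Lemma 2.4**

(i) *$0\le g_{v,T}(x)-b_v(x)\le d^2(o,x)/(2T)$.*

(ii) *If $v_n\in\mathcal R(X)$, then $v(t)=[v_n(t)]$ defines a ray $v=[v_n]\in\mathcal R(X^\omega)$, and $b_v([x_n])=\lim_\omega b_{v_n}(x_n)$.*

(iii) *If $X$ is geodesically complete, then every ray in $\mathcal R(X^\omega)$ has the form $[v_n]$.*

(iv) *If $X$ is geodesically complete and $x,y\in X$, then $b_v(y)-b_v(x)=d(x,y)$ for some $v\in\mathcal R(X)$.*

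*Proof* (i) The function $T\mapsto d^2(x,v(T))-|v|^2T^2$ is convex. Hence $g_{v,T}(x)-d^2(o,x)/(2T)$ increases to $b_v(x)$. Since $b_v(v(T))=-|v|^2T$, we also have
$$b_v(x)\le|v|\,d(x,v(T))-|v|^2T\le g_{v,T}(x).$$

(ii) The formula holds with $g_{\cdot,T}$ in place of $b$, and the estimate in (i) is uniform on bounded sets.

(iii) We may assume $|v|>0$. Write $v(k)=[a_n^k]$ for $k\in\mathbb N$, and let $v_n^k$ be a ray of speed $|v|$ from $o$ through $a_n^k$. By uniqueness of geodesics, $[v_n^k(t)]=v(t)$ for $t\le k$. Thus the set
$$I_k=\{n\ge k:\ d(v_n^k(j),a_n^j)\le1/k\text{ for }j=1,\dots,k\}$$
belongs to $\omega$. Let $k(n)$ be the largest $k$ with $n\in I_k$, or $1$ if there is none. Then $k(n)\to\infty$ along $\omega$. The ray $[v_n^{k(n)}]$ agrees with $v$ at all integers, so it equals $v$.

(iv) For $x=y$ take $v=0$. Otherwise extend the geodesic from $y$ through $x$ to a ray, and let $v$ be the asymptotic unit speed ray from $o$. Their Busemann functions differ by a constant. ∎

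**Lemma 2.5** *Let $(z_n)$ be a bounded sequence in an $\ell^2$-product $Z$ of proper spaces. Its coordinatewise $\omega$-limit $z$ belongs to $Z$. With $s=\lim_\omega d(z_n,z)$, we have*

$$\lim_\omega d^2(z_n,p)=s^2+d^2(z,p),\qquad p\in Z.\tag{7}$$

*Proof* The first assertion follows by bounding finite partial sums. For the second, the $j$th term of $d^2(z_n,p)-d^2(z_n,z)$ tends to $d^2(z_j,p_j)$. Its absolute value is at most $d(z_j,p_j)\big(d(z_j,p_j)+2d(z_{n,j},z_j)\big)$. By the Cauchy–Schwarz inequality, the tails of the series are small uniformly in $n$. ∎

The last lemma turns an additive estimate into a multiplicative one.

**Lemma 2.6** *Let $X$ be geodesically complete and $0<\delta\le1$. Let $\Phi:B(R+1)\to(\bigoplus_m\ell_\infty^{n_m})_{\ell^2}$ have convex scalar coordinates and satisfy $\big|\|\Phi x-\Phi y\|-d(x,y)\big|\le\delta$ for all $x,y$. Then*

$$\big|\|\Phi x-\Phi y\|-d(x,y)\big|\le4\sqrt\delta\,d(x,y),\qquad x,y\in B(R).$$

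*Proof* We may assume $0<l=d(x,y)<1$. Take a unit speed line $c$ with $c(0)=x$ and $c(l)=y$, and set
$$p=\Phi x-\Phi c(-1),\qquad u=(\Phi y-\Phi x)/l,\qquad q=\Phi c(1)-\Phi x.$$
By convexity, $p\le u\le q$ in each scalar coordinate. For the $m$th block put $\alpha_m=\|p_m\|_\infty$, $\beta_m=\|q_m\|_\infty$ and $\mu_m=\max(\alpha_m,\beta_m)$. Then
$$\|p_m+q_m\|_\infty-\mu_m\le\|u_m\|_\infty\le\mu_m.$$
For the left inequality, take a coordinate where $|p_m+q_m|$ is largest. Use $u\ge p$ if $p+q\ge0$ in that coordinate, and $u\le q$ otherwise.

We have $\|\alpha\|_2,\|\beta\|_2\le1+\delta$ and $\|\alpha+\beta\|_2\ge\|p+q\|\ge2-\delta$. The parallelogram law gives $\|\alpha-\beta\|_2^2\le16\delta$. Since $2\mu=\alpha+\beta+|\alpha-\beta|$, we get $\|\mu\|_2\le1+3\sqrt\delta$. Therefore
$$1-4\sqrt\delta\le\|p+q\|-\|\mu\|_2\le\|u\|\le1+3\sqrt\delta.\qquad∎$$

## 3 Main results

We proceed in three steps. Section 3.1 relates reflexivity to the ultrapower and reduces the problem to separable spaces. Section 3.2 constructs the sets $E_j$ of (1). The characterization is stated and proved in Section 3.3.

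### 3.1 Reflexivity and the ultrapower

Let $P:X^\omega\to X$ be the projection.

**Proposition 3.1** *A Hadamard space $X$ is reflexive if and only if it is orthogonal in $X^\omega$.*

*Proof* Suppose that $X$ is reflexive. Let $\bar x=[x_n]$, $x=P\bar x$ and $y\in X$. The closed convex hull $C$ of $x$, $y$ and all the $x_n$ is separable. By a diagonal argument, there is a subsequence along which $d(x_n,a)\to d(\bar x,a)$ for every $a\in C$. We may assume that it w-converges to some $p\in C$. By (3),
$$d^2(\bar x,a)=d^2(\bar x,p)+d^2(p,a),\qquad a\in C.$$
Taking $a=x$ shows that $p=x$. Taking $a=y$ then gives orthogonality.

Conversely, suppose that $X$ is orthogonal in $X^\omega$. It suffices to show that a bounded sequence which $\Delta$-converges to $x$ also w-converges to $x$. By (4), the class of each subsequence projects to $x$. By orthogonality, each subsequence of $\langle\overrightarrow{xx_n},\overrightarrow{xy}\rangle$ has $\omega$-limit $0$. Hence this sequence tends to $0$. ∎

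In particular, a bounded sequence in a reflexive space w-converges to $x$ exactly when the class of each of its subsequences projects to $x$.

If $X$ is reflexive and geodesically complete, Lemma 2.3 lets us write $X^\omega=X\times Y$, where $X=X\times\{o\}$ and $Y$ is geodesically complete. The rays in $\mathcal R(X^\omega)$ are then the pairs $(v',v'')\in\mathcal R(X)\times\mathcal R(Y)$ with $|v'|^2+|v''|^2\le1$. By Lemma 2.4, each such pair has the form $[v_n]$. By (6) and Lemma 2.4(ii),

$$\lim_\omega b_{v_n}(x_n)=b_{v'}(x)+b_{v''}(\xi)\qquad\text{if }[v_n]=(v',v''),\ [x_n]=(x,\xi).\tag{8}$$

A constant sequence $v_n=v$ corresponds to the pair $(v,0)$.

Call $\Psi$ a *$\delta$-map* if $|d^2(\Psi x,\Psi y)-d^2(x,y)|\le\delta$ for all $x,y$ in its domain.

**Proposition 3.2** *Let $X$ be any Hadamard space. Suppose that for all $R,\delta>0$ there is a $\delta$-map from $B(R)$ into an $\ell^2$-product of proper spaces. Then $X$ is reflexive.*

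*Proof* Let $\bar x=[x_n]$, $x=P\bar x$, $r=d(\bar x,x)$ and $y\in X$. Take such a $\delta$-map $\Psi$ on a ball containing $x$, $y$ and all the $x_n$. Let $z$ and $s$ be given by Lemma 2.5 for $z_n=\Psi x_n$.

By (2) we have $d^2(\bar x,x_m)\ge r^2+d^2(x,x_m)$. By (7) we have $d^2(\bar x,x_m)\le s^2+d^2(z,z_m)+\delta$. Letting $m\to\omega$ gives $2r^2\le2s^2+\delta$. Also, (7) with $p=\Psi x$ gives $s^2+d^2(z,\Psi x)\le r^2+\delta$. Hence

$$s^2\le r^2+\delta,\qquad d^2(z,\Psi x)\le2\delta.\tag{9}$$

Applying (7) with $p=\Psi y$, we obtain
$$d^2(\bar x,y)\le r^2+2\delta+\Big(\sqrt{2\delta}+\sqrt{d^2(x,y)+\delta}\Big)^2.$$
Let $\delta\to0$. Together with (2), this shows that $X$ is orthogonal in $X^\omega$. ∎

**Proposition 3.3** *A geodesically complete reflexive Hadamard space is an $\ell^2$-product of separable geodesically complete reflexive Hadamard spaces.*

*Proof* We first show that, in any reflexive Hadamard space $X$, each countable set $S_0$ lies in a separable orthogonal subset. Construct countable sets $S_0\subset S_1\subset\cdots$ with two properties:

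- $S_{k+1}$ contains the midpoints of all pairs in $S_k$.
- For all $a_1,\dots,a_m\in S_k$, the vectors $(d(z,a_i))_{i\le m}$ with $z\in S_{k+1}$ are dense among those with $z\in X$.

The closure $A$ of $\bigcup S_k$ is convex. For each $z\in X$ there is a bounded sequence $z_n\in A$ with $d(z_n,a)\to d(z,a)$ for all $a\in A$. A subsequence w-converges to some $p\in A$, and (3) gives $d^2(z,a)=d^2(z,p)+d^2(p,a)$ on $A$. So $A$ is orthogonal.

Now let $X$ also be geodesically complete. By Zorn's lemma, choose a maximal family of separable orthogonal subsets $A_i\ne\{o\}$ containing $o$, whose projections $P_i$ satisfy $P_i(A_j)=\{o\}$ for $i\ne j$. For a finite index set $J$, repeated use of Lemma 2.3 gives
$$X=\prod_{i\in J}A_i\times Y_J,\qquad Y_J=\bigcap_{i\in J}P_i^{-1}(o).$$
The projections $Q_J$ onto $Y_J$ satisfy $d^2(Q_Jx,Q_{J'}x)=\sum_{i\in J'\setminus J}d^2(P_ix,o)$ for $J\subset J'$. Hence the net $Q_Jx$ converges to a point $Qx\in Y_\infty=\bigcap_JY_J$, and
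$$d^2(x,x')=\sum_id^2(P_ix,P_ix')+d^2(Qx,Qx').$$

It follows that $Y_\infty$ is orthogonal in $X$, with projection $Q$. If $Y_\infty\ne\{o\}$, the first paragraph gives a nontrivial separable set containing $o$ that is orthogonal in $Y_\infty$, and hence in $X$. It could be added to the family, contrary to maximality.

Thus $x\mapsto(P_ix)_i$ is an isometric embedding into the $\ell^2$-product of the $A_i$. Its image is complete and contains all finitely supported points, so it is onto. Each $A_i$ is reflexive, and it is geodesically complete by Lemma 2.3. ∎

### 3.2 A Parseval inequality for the dual space

In this subsection $X$ is separable, geodesically complete and reflexive, and $\mathcal R=\mathcal R(X)$. For a nonempty set $F\subset\mathcal R$ put
$$\rho_F(x,y)=\sup_{v\in F}|b_v(x)-b_v(y)|.$$
Fix a dense sequence $(a_i)_{i\ge1}$ in $X$, and define
$$\nu(v)=\sum_{i\ge1}2^{-i}\frac{|b_v(a_i)|}{1+d(o,a_i)},\qquad U_\eta=\{v\in\mathcal R:\nu(v)<\eta\},\qquad\sigma_\eta=\rho_{U_\eta}.$$

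The functions $b_v$ are $1$-Lipschitz, so $\nu(v_n)\to0$ implies $b_{v_n}\to0$ pointwise. Hence $\sigma_\eta$ decreases pointwise to $0$ as $\eta\downarrow0$. For $\eta\ge1$ we have $U_\eta=\mathcal R$, so $\sigma_\eta=d$ by Lemma 2.4(iv). Note also that $\nu(\alpha v)=\alpha\nu(v)$. By (8), $\lim_\omega\nu(v_n)=\nu(v')$ whenever $[v_n]=(v',v'')$.

The next lemma bounds the difference of two functions $\sigma_\eta^2$ above and below in terms of finitely many rays.

**Lemma 3.4** *Let $B$ be a closed ball about $o$, of diameter $D>0$, and let $\eta>0$.*

(i) *For all $\zeta>0$ and $0<\tau\le1$ there is a nonempty finite set $F\subset U_\eta$ such that*
$$\sigma_{\tau\eta}^2\le\rho_F^2+\sigma_\zeta^2+4\tau D^2\quad\text{on }B\times B.$$

(ii) *For every nonempty finite $F\subset U_\eta$ and every $\delta>0$, all sufficiently small $\zeta>0$ satisfy*
$$\rho_F^2+\sigma_\zeta^2\le\sigma_\eta^2+\delta\quad\text{on }B\times B.$$

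*Proof* For sequences $x_n,y_n\in B$ we write $[x_n]=(x,\xi)$, $[y_n]=(y,\chi)$ and $s=d(\xi,\chi)$. We claim that for every $\eta>0$,

$$\lim_\omega\sigma_\eta^2(x_n,y_n)\ge|b_v(x)-b_v(y)|^2+s^2\qquad\text{for all }v\in U_\eta.\tag{10}$$

Exchanging the two sequences if necessary, assume that $t=b_v(y)-b_v(x)\ge0$. We may also assume $(t,s)\ne(0,0)$. Choose $w\in\mathcal R(Y)$ with $b_w(\chi)-b_w(\xi)=s$, and put $(\alpha,\beta)=(t,s)/\sqrt{t^2+s^2}$. Write the ray $(\alpha v,\beta w)$ as $[w_n]$. Since $\lim_\omega\nu(w_n)=\alpha\nu(v)<\eta$, we have $w_n\in U_\eta$ for $\omega$-almost all $n$. By (8),
$$\lim_\omega\big(b_{w_n}(y_n)-b_{w_n}(x_n)\big)=\alpha t+\beta s=\sqrt{t^2+s^2}.$$
This proves (10).

(i) Since $X$ is separable, there are increasing finite sets $F_n\subset U_\eta$ such that the functions $b_v$ with $v\in\bigcup F_n$ are pointwise dense in $\{b_v:v\in U_\eta\}$. Suppose that no $F_n$ works. Then there are $x_n,y_n\in B$ and $u_n\in U_{\tau\eta}$ with
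$$|b_{u_n}(x_n)-b_{u_n}(y_n)|^2>\rho_{F_n}^2(x_n,y_n)+\sigma_\zeta^2(x_n,y_n)+4\tau D^2.$$
Let $L=\lim_\omega|b_{u_n}(x_n)-b_{u_n}(y_n)|$. Applying (8) to each fixed ray in $\bigcup F_n$ gives $\lim_\omega\rho_{F_n}(x_n,y_n)\ge\sigma_\eta(x,y)$. Applying (10) with $v=0$ gives $\lim_\omega\sigma_\zeta(x_n,y_n)\ge s$. Thus

$$L^2\ge\sigma_\eta^2(x,y)+s^2+4\tau D^2.\tag{11}$$

Write $[u_n]=(u',u'')$. Then $\nu(u')\le\tau\eta$ and $L\le|b_{u'}(x)-b_{u'}(y)|+|u''|s$. There are two cases.

*Case 1: $|u'|>\tau$.* The unit speed reparametrization of $u'$ belongs to $U_\eta$. Hence $L\le|u'|\sigma_\eta(x,y)+|u''|s$, and so $L^2\le\sigma_\eta^2(x,y)+s^2$.

*Case 2: $|u'|\le\tau$.* Then $L\le\tau D+s$. Since $s\le D$, we get $L^2\le s^2+3\tau D^2$.

Both cases contradict (11).

(ii) Since $\sigma_\zeta$ is monotone in $\zeta$, failure would give $x_n,y_n\in B$ and $u_n\in U_{1/n}$ with
$$\rho_F^2(x_n,y_n)+|b_{u_n}(x_n)-b_{u_n}(y_n)|^2>\sigma_\eta^2(x_n,y_n)+\delta.$$
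Writing $[u_n]=(u',u'')$, we have $\nu(u')=0$, so $b_{u'}=0$. By (8), the $\omega$-limit of the left side is at most $\rho_F^2(x,y)+s^2$. By (10), that of the right side is at least $\rho_F^2(x,y)+s^2+\delta$. This is a contradiction. ∎

**Proposition 3.5** *Let $X$ be separable, geodesically complete and reflexive. For all $R,\varepsilon>0$ there are finite sets $E_0,E_1,\ldots\subset X^*$ for which (1) holds on $B(R)$. Their elements have the form $[t\overrightarrow{oa}]$.*

*Proof* We may assume that $X$ is not a point. Let $B=B(R+1)$, with diameter $D$, and fix an integer $N\ge2$. Set $\eta_N=1$, and set $\eta_m=2^m\eta_{m+1}$ for $m=N-1,\dots,0$.

We define the remaining $\eta_m$, together with finite sets $F_m$, by induction on $m\ge0$. Suppose that $\eta_0,\dots,\eta_{m+N}$ are known and satisfy $\eta_{k+1}\le2^{-k}\eta_k$. Lemma 3.4(i), with $\eta=\eta_m$, $\zeta=\eta_{m+N}$ and $\tau=2^{-m}$, gives $F_m\subset U_{\eta_m}$. Lemma 3.4(ii), with $\delta=2^{2-m}D^2$, then gives $\eta_{m+N+1}\le2^{-m-N}\eta_{m+N}$. Writing $S_m=\sigma_{\eta_m}^2$, we have on $B\times B$

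$$S_{m+1}-S_{m+N}-2^{2-m}D^2\le\rho_{F_m}^2\le S_m-S_{m+N+1}+2^{2-m}D^2.$$

Here $S_0=\dots=S_N=d^2$, and $S_m\to0$ pointwise. Both bounds telescope when summed over $m$, and we get
$$(N-1)d^2-8D^2\le\sum_m\rho_{F_m}^2\le(N+1)d^2+8D^2.$$
Consequently

$$\Big|\frac1N\sum_m\rho_{F_m}^2-d^2\Big|\le\frac{9D^2}N\quad\text{on }B\times B.\tag{12}$$

Let $T>0$ and $T_m=2^mT$. Define $\Phi:B\to(\bigoplus_m\ell_\infty(F_m))_{\ell^2}$ by
$$\Phi x=N^{-1/2}\big((g_{v,T_m}(x))_{v\in F_m}\big)_m.$$
Its coordinates are convex. By (12) and Lemma 2.4(i),
$$\big|\|\Phi x-\Phi y\|-d(x,y)\big|\le\delta:=\frac{3D}{\sqrt N}+\frac{(R+1)^2}T.$$
For large $N$ and $T$ we have $\delta\le1$. Lemma 2.6 then bounds the left side by $4\sqrt\delta\,d(x,y)$ on $B(R)$.

Finally, put $E_m=\{[N^{-1/2}T_m^{-1}\overrightarrow{o\,v(T_m)}]:v\in F_m\}$. For $x,y\in B(R)$, formula (6) gives
$$\Big|g_{v,T_m}(y)-g_{v,T_m}(x)+T_m^{-1}\langle\overrightarrow{o\,v(T_m)},\overrightarrow{xy}\rangle\Big|\le\frac R{T_m}\,d(x,y).$$
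So the middle term of (1) differs from $d(x,y)$ by at most $(4\sqrt\delta+2R/T)\,d(x,y)$. This factor is less than $\varepsilon$ when $N$ and $T$ are large. ∎

### 3.3 Characterization of reflexivity

**Theorem 3.6** *For a geodesically complete Hadamard space $X$, the following are equivalent.*

(i) *$X$ is reflexive.*

(ii) *There are a pointed Hadamard space $(Y,o)$ and an isometry of $X^\omega$ onto $X\times Y$ taking each $x\in X$ to $(x,o)$.*

(iii) *For every ball $B$ and every $\varepsilon>0$, some family of finite sets $E_j\subset X^*$ satisfies (1).*

(iv) *For every $\varepsilon>0$, $X$ embeds with distortion at most $1+\varepsilon$ into an $\ell^2$-sum of finite-dimensional normed spaces.*

(v) *For all $R,\delta>0$, there is a $\delta$-map from $B(R)$ into an $\ell^2$-product of proper metric spaces.*

*If $X$ is separable, the target in* (iv) *can be taken to be $(\bigoplus_{n\ge1}\ell_\infty^n)_{\ell^2}$.*

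*Proof* The equivalence of (i) and (ii) follows from Proposition 3.1 and Lemma 2.3. The implication (iv)⇒(v) follows by rescaling, and (v)⇒(i) is Proposition 3.2.

(i)⇒(iii). We may assume $B=B(R)$. Write $X$ as the $\ell^2$-product of the factors $A_i$ of Proposition 3.3, and apply Proposition 3.5 to the ball of radius $R$ in each factor. For $a\in A_i$ we have
$$\langle\overrightarrow{oa},\overrightarrow{xy}\rangle=\langle\overrightarrow{oa},\overrightarrow{P_ix\,P_iy}\rangle.$$
Squaring and summing over $i$ shows that the union of the resulting families satisfies (1).

(iii)⇒(iv). Let $0<\varepsilon<1/3$ and $R_k=\exp((k+1)\pi/(2\varepsilon))$ for $k\ge0$. By (iii), the coordinates $x\mapsto\langle x^*,\overrightarrow{ox}\rangle$ give maps $\Phi_k$ from $B(R_k)$ into $\ell^2$-sums $Z_k$ of spaces $\ell_\infty^n$. These maps vanish at $o$, and they multiply each distance by a factor in $[1-\varepsilon,1+\varepsilon]$.

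For $t\ge0$ let $h_k(t)=\cos(t-k\pi/2)$ if $|t-k\pi/2|\le\pi/2$, and $h_k(t)=0$ otherwise. Then $t\mapsto(h_k(t))_k$ is a $1$-Lipschitz curve in the unit sphere of $\ell^2$. Put $t_x=\varepsilon\log\max(1,d(o,x))$ and
$$\Psi x=\big(h_k(t_x)\Phi_kx\big)_k\in\Big(\bigoplus_kZ_k\Big)_{\ell^2}.$$
Here and below, a term with zero coefficient is read as $0$. If $d(o,y)\le d(o,x)$, then
$$\Psi x-\Psi y=\big(h_k(t_x)(\Phi_kx-\Phi_ky)\big)_k+\big((h_k(t_x)-h_k(t_y))\Phi_ky\big)_k,$$
and all terms with nonzero coefficient are defined. The first vector has norm between $(1-\varepsilon)d(x,y)$ and $(1+\varepsilon)d(x,y)$. The second has norm at most
$$(1+\varepsilon)\,d(o,y)\,(t_x-t_y)\le2\varepsilon\,\big(d(o,x)-d(o,y)\big)\le2\varepsilon\,d(x,y).$$
Thus $\Psi$ has distortion at most $(1+3\varepsilon)/(1-3\varepsilon)$, which proves (iv).

If $X$ is separable, Proposition 3.5 applies directly and only countably many blocks occur. Their $\ell^2$-sum embeds isometrically into $(\bigoplus_n\ell_\infty^n)_{\ell^2}$. ∎

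## 4 Applications

We first record three geometric consequences of reflexivity.

**Corollary 4.1** *Let $X$ be a geodesically complete reflexive Hadamard space.*

(i) *The closed convex hull of every compact subset of $X$ is compact.*

(ii) *If bounded sequences $(x_n)$ and $(y_n)$ w-converge to $x$ and $y$, and $t\in[0,1]$, then $(1-t)x_n\oplus ty_n$ w-converges to $(1-t)x\oplus ty$.*

(iii) *If $X$ is Gromov hyperbolic, then it is proper.*

*Proof* Write $X^\omega=X\times Y$.

(i) Let $(x_n)$ be a sequence in the closed convex hull of a compact set $K$, and write $[x_n]=(x,\xi)$. Choose $w\in\mathcal R(Y)$ with $b_w(\xi)=d(o,\xi)$, and write $(0,w)=[w_n]$. By (8), the $1$-Lipschitz functions $b_{w_n}$ tend to $0$ along $\omega$ pointwise on $X$, and hence uniformly on $K$. By convexity,
$$d(o,\xi)=\lim_\omega b_{w_n}(x_n)\le\lim_\omega\max_Kb_{w_n}=0.$$
So $x$ is a cluster point of $(x_n)$ in the metric.

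(ii) The projection $X\times Y\to X$ preserves convex combinations. Apply the remark after Proposition 3.1.

(iii) If $X$ is not proper, then $X^\omega\ne X$, so both $X$ and $Y$ contain lines. Then $X^\omega$ contains a Euclidean plane. This is impossible, because the four-point hyperbolicity inequality passes to $X^\omega$. ∎

If an additive error is allowed, the normed spaces in Theorem 3.6 can be replaced by rescaled compact convex subsets of $X$ itself.

**Theorem 4.2** *A separable geodesically complete Hadamard space $X$ is reflexive if and only if, for all $R,\delta>0$, there are countably many compact convex sets $K_j\subset X$ and numbers $\lambda_j\ge0$ such that*

$$\Big|d^2(x,y)-\sum_j\lambda_j\,d^2(P_{K_j}x,P_{K_j}y)\Big|\le\delta,\qquad x,y\in B(R).$$

*Proof* Sufficiency follows from Proposition 3.2. For necessity, write $X^\omega=X\times Y$ and $B=B(R)$. Choose rays $v_1,v_2,\dots$ whose Busemann functions are pointwise dense among all the $b_v$. By Lemma 2.4(iv), these functions separate points, so they induce a metrizable topology on $B$. By (8), a sequence in $B$ with $[x_n]=(x,\xi)$ has $\omega$-limit $x$ in this topology. Hence $B$ is compact in it. Below, continuity refers to this topology.

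Put $C_0=X$ and $C_m=\{x:b_{v_i}(x)\le1/m\text{ for }i\le m\}$, and set $G_m(x,y)=d^2(P_{C_m}x,P_{C_m}y)$. The closed convex sets $C_m$ decrease to $\{o\}$. By (2), the sequence $P_{C_m}x$ is Cauchy, so it tends to $o$. Hence $G_m\to0$ pointwise.

We have $C_m^\omega=C_m\times Y$. Indeed, (8) gives one inclusion. For the other, a small violation of the inequalities defining $C_m$ is removed by moving slightly towards $o$, where all the convex functions $b_{v_i}$ vanish. Projections commute with ultralimits, so $[P_{C_m}x_n]=(P_{C_m}x,\xi)$. With $s$ as in the proof of Lemma 3.4, it follows that
$$\lim_\omega G_m(x_n,y_n)=G_m(x,y)+s^2.$$
Therefore each difference $G_m-G_k$ is continuous on $B\times B$.

Let $K_{m,k}$ be the closed convex hull of the first $k$ terms of a dense sequence in $C_m$. It is compact by Corollary 4.1(i), so its ultrapower is $K_{m,k}\times\{o\}$. Hence the function
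$$H_{m,k}(x,y)=d^2(P_{K_{m,k}}x,P_{K_{m,k}}y)$$
is continuous on $B\times B$. By (2), $H_{m,k}\to G_m$ pointwise as $k\to\infty$.

For fixed $m$, the continuous functions $G_m-G_k-H_{m,k}$ are thus uniformly bounded and tend pointwise to $0$. By dominated convergence, they tend weakly to $0$ in $C(B\times B)$. Mazur's theorem gives finitely supported probability weights $(p_{m,k})_{k>m}$ with
$$\Big|G_m-\sum_{k>m}p_{m,k}(G_k+H_{m,k})\Big|\le2^{-m-1}\delta\quad\text{on }B\times B.$$

Define $\pi_0=1$ and $\pi_k=\sum_{m<k}\pi_mp_{m,k}$. By induction, $\sum_{m\le M<k}\pi_mp_{m,k}=1$ for every $M$, and so $\pi_k\le1$. Multiplying the last estimate by $\pi_m$ and summing over $m\le M$ gives
$$\Big|d^2-\sum_{m\le M}\sum_{k>m}\pi_mp_{m,k}H_{m,k}-\sum_{m\le M<k}\pi_mp_{m,k}G_k\Big|\le\delta.$$
The last sum is at most $\sup_{k>M}G_k$, which tends pointwise to $0$. Let $M\to\infty$. ∎

We do not know whether the target in Theorem 3.6(iv) can be taken to be an $\ell^2$-product of proper Hadamard spaces.

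## 5 Examples

The first example shows that reflexivity of $X$ does not pass to $X^\diamond$. The other three show that Theorem 3.6 is sharp.

**Example 5.1** Let $X$ be the $3$-regular tree with edges of length $1$. It is proper, hence reflexive. Let $a_1,a_2,a_3$ be the neighbours of a vertex $p$. The function $\langle\overrightarrow{pa_1},\overrightarrow{px}\rangle+\langle\overrightarrow{pa_2},\overrightarrow{px}\rangle$ equals $-2d(p,x)$ on the branch through $a_3$ and vanishes elsewhere. The Lipschitz constant of a linear combination of such functions, supported on disjoint branches, is twice the largest absolute value of a coefficient. So the completion of $X^\diamond$ contains $c_0$ isometrically and is not reflexive.

**Example 5.2** (The value $\varepsilon=0$ is not allowed) Give $X=\mathbb R\times\ell^2$ the length metric of
$$dt^2+\sum_{k\ge1}e^{2t/k}dx_k^2,$$
and let $o$ be the origin. The subspaces $X_n=\mathbb R\times\mathbb R^n$ are homogeneous Hadamard manifolds of the type studied in [7]. Their curvature operators are diagonal, with entries $-1/(kl)$. Coordinate projections do not increase lengths, so the $X_n$ are isometrically embedded. On bounded sets, $d$ is bi-Lipschitz equivalent to the Hilbert metric. Hence $X$ is complete and $\bigcup X_n$ is dense, so $X$ is a separable Hadamard space.

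Geodesics between points of $B(R)$ stay in $\{|t|\le R\}$, both in $X$ and in the metric product $X_n\times\ell^2$. The identity between these two spaces therefore changes distances on $B(R)$ by a factor between $e^{-R/n}$ and $e^{R/n}$. By Proposition 3.2, $X$ is reflexive.

Given distinct $a,b\in X$, approximate them in $X_n$ and extend the geodesic there. This produces $c\in X^\omega$ such that $b$ is the midpoint of $[a,c]$. Proposition 3.1 and Lemma 2.3(i) give $c\in X$. So $X$ is geodesically complete.

Suppose that $\Psi=(\Psi_j)$ embeds $X$ isometrically into an $\ell^2$-product of proper metric spaces. By the equality case of Minkowski's inequality, $\Psi_j$ multiplies distances along each line by a constant. Since $\Psi_j$ is $1$-Lipschitz, lines with a common end have the same constant. Each $(t,x_k)$-plane is a convex, rescaled hyperbolic plane containing the $t$-axis, and any two of its lines share an end with a third. Therefore $\Psi_j$ multiplies all distances within these planes by a single constant $\kappa_j$, and $\sum\kappa_j^2=1$.

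The points $p_k=(0,e_k)$ form a bounded, uniformly separated sequence. Let $r=\lim_\omega d(o,p_k)$. The coordinatewise limit $z$ of $\Psi p_k$ satisfies $d^2(z,\Psi o)=\sum\kappa_j^2r^2=r^2$. Then (7) gives $\lim_\omega d(\Psi p_k,z)=0$, which contradicts separation. Thus $X$ has no isometric embedding into an $\ell^2$-product of proper spaces.

**Example 5.3** (No fixed $\varepsilon$ suffices) Let $1<\lambda\le2$, and let $X_\lambda$ be the Euclidean cone over the unit sphere of $\ell^2$ with its angular metric multiplied by $\lambda$. It is a geodesically complete Hadamard space ([3, II.3.14], [13, Section 4.2]). Identifying it with $\ell^2$ and taking $o=0$, we have
$$d^2(x,y)=(\|x\|-\|y\|)^2+4\|x\|\|y\|\sin^2\big(\tfrac12\min\{\pi,\lambda\angle(x,y)\}\big).$$
Hence $\|x-y\|\le d(x,y)\le\lambda\|x-y\|$, and $X_\lambda$ embeds into Hilbert space with distortion at most $\lambda$. However,
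$$\langle\overrightarrow{oe_n},\overrightarrow{oy}\rangle\to\|y\|\cos(\lambda\pi/2)<0\qquad\text{for }y\ne o.$$
By (4), $(e_n)$ $\Delta$-converges to $o$, so $o$ is the only possible w-limit of a subsequence. By the same formula, no subsequence w-converges to $o$. Thus $X_\lambda$ is not reflexive.

**Example 5.4** (Geodesic completeness is needed) Let $C$ be the closed unit ball of $\ell^2$, with basis $e_0,e_1,\dots$. Put $u_k=(e_0+e_k)/\sqrt2$ for $k\ge1$, and let $c=9/10$. The caps $M_k=\{x\in C:\langle x,u_k\rangle\ge c\}$ are disjoint, because $\|u_k+u_l\|=\sqrt3<2c$ for $k\ne l$. Glue to $C$ a second copy $M_k'$ of each cap along its base $\{\langle x,u_k\rangle=c\}\cap C$. The resulting bounded space $X$ is complete, and it is $CAT(0)$ by Reshetnyak's gluing theorem [3, II.11].

Let $f:X\to C$ fold each $M_k'$ onto $M_k$, and let $s_k$ be the reflection in the hyperplane of the $k$th base. Note that $s_k(M_k)\subset C$. If $x$ and $y$ lie in different copies of the $k$th cap, then $d(x,y)=\|fx-s_kfy\|$. In all other cases $d(x,y)=\|fx-fy\|$.

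We show that $X$ is reflexive. Any sequence has a subsequence $(x_n)$ such that $fx_n\to p$ weakly in $\ell^2$ and one of the following holds.

- All $x_n$ lie in one copy of one cap. In this case let $x$ be the point over $p$ in that copy.
- Each $M_k\cup M_k'$ contains only finitely many $x_n$. Then $\langle p,u_k\rangle\le c$ for all $k$, and we let $x=p$.

In both cases, for each $y\in X$ there is $\tilde y\in\ell^2$ such that, for large $n$,
$$\langle\overrightarrow{xx_n},\overrightarrow{xy}\rangle=\langle fx_n-p,\tilde y-p\rangle\to0.$$
So $X$ is reflexive.

The tips $u_k\in M_k$ and $u_k'\in M_k'$ both w-converge to $x=e_0/\sqrt2$, whereas their midpoints $cu_k$ w-converge to $cx\ne x$. Thus Corollary 4.1(ii) fails for $X$, and so does condition (ii) of Theorem 3.6.

Condition (v) fails as well. Let $\Psi=(\Psi_j)$ be a $\delta$-map from $X$ into an $\ell^2$-product of proper spaces. Let $\alpha^k,\beta^k,\gamma^k$ be the vectors, indexed by $j$, of the $\Psi_j$-distances of the pairs $(u_k,cu_k)$, $(cu_k,u_k')$ and $(u_k,u_k')$. With $l=1-c$, we have
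$$0\le\gamma^k\le\alpha^k+\beta^k,\qquad\|\alpha^k\|^2,\|\beta^k\|^2\le l^2+\delta,\qquad\|\gamma^k\|^2\ge4l^2-\delta.$$
It follows that $\|\alpha^k-\beta^k\|^2\le5\delta$ and $\|\alpha^k+\beta^k-\gamma^k\|^2\le5\delta$. Hence $\|2\alpha^k-\gamma^k\|\le2\sqrt{5\delta}$.

The coordinatewise $\omega$-limits $z,z',z''$ of $\Psi u_k,\Psi u_k',\Psi(cu_k)$ therefore satisfy
$$2d(z,z'')\le d(z,z')+2\sqrt{5\delta}.$$
By (9), they lie within $\sqrt{2\delta}$ of $\Psi x$, $\Psi x$ and $\Psi(cx)$, respectively. This forces $d(x,cx)=O(\sqrt\delta)$, which is false for small $\delta$. So this reflexive Hadamard space satisfies none of conditions (ii)–(v) of Theorem 3.6.
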